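\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[nohead,margin=1.0in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Ob}{\overline\Omega}

\title{Optimal Error Rates for Point Source Identification by Singularity Enriched Neural Networks with Full or Partial Cauchy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singularity enriched neural networks recover point sources in the Poisson equation by fitting fundamental solutions and a neural network to Cauchy data. For $M$ sources, network accuracy $\epsilon$ and noise level $\delta$, Hu, Jin and Zhou bounded the error by $C(\epsilon+\delta)^{1/M}$, assuming full boundary data, a known $M$, and separation of the computed sources. We remove these three assumptions and replace $1/M$ by an exponent independent of $M$. For full data the error is $O(\epsilon+\delta)$. For partial data, a source at $x$ is recovered with error $(\epsilon+\delta)^{\alpha(x)-o(1)}$, where $\alpha$ depends only on the geometry. In the plane $\alpha$ is the harmonic measure of the observed boundary, and for a ball observed on a cap it is an explicit angle in every dimension. In all these cases no method has a better exponent. The main tool is a construction that isolates one source by means of the conformal symmetries of the Laplacian.\\
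\textbf{Key words:} point source identification, neural network, partial Cauchy data, optimal error estimate
\end{abstract}

\section{Introduction}

Locating point sources from boundary measurements is a basic inverse problem, with applications such as electroencephalography, where only part of the boundary carries sensors. We study the following model. Let $\Omega\subset(-1,1)^d$, $d\ge2$, be a domain with a $C^\infty$ boundary and outward unit normal $\nu$, and let
\begin{equation}\label{eq:pde}
-\Delta u^*=\sum_{j=1}^M c_j^*\delta_{x_j^*}\quad\mbox{in }\Omega,\qquad (f,g)=(u^*,\partial_\nu u^*)|_{\partial\Omega}.
\end{equation}
On a nonempty relatively open set $\Gamma\subset\partial\Omega$ we observe $f^\delta,g^\delta$ with $\|f-f^\delta\|_{L^2(\Gamma)}\le\delta$ and $\|g-g^\delta\|_{L^2(\Gamma)}\le\delta$. No boundary condition is known on $\Sigma=\partial\Omega\setminus\Gamma$. The task is to find $M$ and the pairs $(c_j^*,x_j^*)$. If $\Sigma\ne\emptyset$, we assume that $\partial\Omega$ is connected and, for $d=2$, that $\Sigma$ is a finite union of closed arcs of positive length.

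For full data, $\Sigma=\emptyset$, the problem has a long history; see \cite{EH} for an algebraic reconstruction and \cite{Ves,EE} for stability estimates. Recently, Qiu and Yu \cite{QY} obtained optimal transport estimates for positive sources. Moradifam \cite{Mor} proved Lipschitz stability from harmonic moments when both competing configurations are separated and have intensities bounded away from zero.

Hu, Jin and Zhou \cite{HJZ} introduced the singularity enriched neural network (SENN). Their main result \cite[Theorem 3.7]{HJZ} bounds the errors in the locations, the intensities and the state by $C(\epsilon+\delta)^{1/M}$, where $\epsilon$ is the approximation error of the network class. It requires full data and the exact number $M$. It also requires that certain planar projections of the true and the computed locations be separated. They list the analysis of partial data as a question for further research.

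In this work we improve that theorem as follows; see Theorem \ref{thm:main}. First, for full data we prove the bound $C(\epsilon+\delta)$, assuming only that the true locations are distinct. An upper bound on $M$ suffices if nearby computed sources are merged. Second, for partial data we prove that the $j$th source is recovered with error
\[
C_a(\epsilon+\delta)^a\qquad\mbox{for every }a<\alpha(x_j^*),
\]
where $\alpha:\Omega\to(0,1]$ depends only on $\Omega$ and $\Gamma$. Thus the rate for one source is not affected by the number of the others, or by how poorly they are seen. Third, we compute $\alpha$ for planar domains and for a ball observed on a cap, and prove that it is optimal there. In a general geometry we prove a matching lower bound for data on any compact subset of $\Gamma$. Last, the power of the inverse accuracy in the required sample size drops from four to two, and to one if only the sources and the state are wanted.

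We next relate the proof to earlier work. For full data we use harmonic polynomials of one complex variable, as in \cite{EH,EE,Mor}. Lipschitz stability for two separated configurations is already in \cite{Mor}; here the computed configuration is arbitrary. The main new part concerns partial data. There one needs test functions that are small on $\Sigma$ and also isolate one source. In the plane one can multiply Carleman's classical quenching function \cite{Aiz} by a polynomial. For $d\ge3$ no such product is available, and we use differential operators that preserve harmonicity instead. These symmetries are classical \cite{Eas}, but we do not know of their use for this purpose. The role of harmonic measure in the source-free Cauchy problem is well known \cite{CCLY}. Grouping atoms by scale, and merging overfitted atoms, are ideas from mixture estimation \cite{HK,GHN}.

Section \ref{sec:method} describes the method, and Section \ref{sec:error} contains the error analysis. Section \ref{sec:opt} treats optimality, and Section \ref{sec:concl} concludes. Auxiliary estimates are proved in the appendix. Constants $C$ may change from line to line. They never depend on $\epsilon$, $\delta$, the small parameter $\lambda$ used below, the number and size of the network parameters, or the sample sizes.

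\section{The method}\label{sec:method}

The method has two steps: we fit a network and $\widehat M\ge M$ trial sources to the data, and then merge the trial sources.

\subsection{Reconstruction via SENN}

Let $\Phi$ be the fundamental solution of $-\Delta$, let $\Phi_y=\Phi(\cdot-y)$, and let $F(\mathbf c,X)=\sum_i c_i\Phi_{x_i}$. Then $u^*=v^*+F(\mathbf c^*,X^*)$ with $v^*$ harmonic. Let $\mathcal N$ be the set of $\tanh$ networks of a fixed depth $L$ with at most $N_\theta\ge2$ nonzero parameters, each bounded by $B_\theta\ge2$. With $\Omega_\gamma=\{x\in\Omega:\dist(x,\partial\Omega)\ge\gamma\}$, $\gamma>0$, we take an admissible set
\[
\mathbb A\subset\mathcal N\times[-B_{\mathbf c},B_{\mathbf c}]^{\widehat M}\times\Omega_\gamma^{\widehat M}.
\]
Put $\eta=\epsilon+\delta\in(0,\frac12]$. Extend $f^\delta$ and $g^\delta$ by zero to $\Sigma$, and let $\varpi=1$ on $\Gamma$ and $\varpi=\eta$ on $\Sigma$. For $\xi=(v,\mathbf c,X)\in\mathbb A$ and $u=v+F(\mathbf c,X)$, define the residuals
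\[
e_1(\xi)=\Delta v,\qquad e_2(\xi)=\varpi(u-f^\delta),\qquad e_3(\xi)=\varpi(\partial_\nu u-g^\delta)
\]
on $D_1=\Omega$ and $D_2=D_3=\partial\Omega$. Draw $N_r$ points in $\Omega$ and $N_b$ points on $\partial\Omega$, independently and uniformly. Write $\mathbb E_i$ for the mean over $D_i$ and $\widehat{\mathbb E}_i$ for the sample mean. For fixed weights $\sigma_i>0$, the empirical loss is
\[
\widehat L^\delta(\xi)=\sum_{i=1}^3\sigma_i|D_i|\,\widehat{\mathbb E}_i\,e_i(\xi)^2 .
\]
For $\Sigma=\emptyset$ this is the loss of \cite{HJZ}. Otherwise the terms on $\Sigma$ form a Tikhonov penalty, which needs no measurements. We let $\widehat\xi=(\widehat v,\widehat{\mathbf c},\widehat X)\in\mathbb A$ be any triple with
\begin{equation}\label{eq:min}
\widehat L^\delta(\widehat\xi)\le\inf_{\mathbb A}\widehat L^\delta+\eta^2 .
\end{equation}

\subsection{Detection of the number of sources}

Given $(\mathbf c,X)$ and $r>0$, join two trial locations if their distance is at most $r$, and call the connected components \emph{clusters}. Discard each cluster $I$ with $|\sum_{i\in I}c_i|\le r$. Replace each remaining cluster by the single source
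\[
\widetilde c=\sum_{i\in I}c_i,\qquad \widetilde x=\widetilde c^{\,-1}\sum_{i\in I}c_ix_i .
\]
Let $\rho=\min_{i\ne j}|x_i^*-x_j^*|$ (with $\rho=1$ if $M=1$), $b_{\mathbf c}=\min_j|c_j^*|$, and $r_*=\frac12\min\{1,\rho/\widehat M,b_{\mathbf c}\}$. We choose
\begin{equation}\label{eq:r}
\mbox{any fixed }r\in(0,r_*]\ \mbox{ if }\Sigma=\emptyset,\qquad r=1/|\log\eta|\ \mbox{ if }\Sigma\ne\emptyset .
\end{equation}
We shall see that exactly $M$ sources remain. If $\widehat M=M$, every cluster is then a single trial source, so this step can be omitted.

\section{Error analysis}\label{sec:error}

We first derive a stability estimate, and then bound the residuals of $\widehat\xi$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
{\rm(i)} The points $x_j^*\in\Omega_\gamma$ are distinct, $0<|c_j^*|\le B_{\mathbf c}$, and $1\le M\le\widehat M$.
{\rm(ii)} $\mathbb A$ contains a triple $\bar\xi=(\bar v,\bar{\mathbf c},\bar X)$ with $F(\bar{\mathbf c},\bar X)=F(\mathbf c^*,X^*)$ and $\|\bar v-v^*\|_{H^2(\Omega)}\le\epsilon$.
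{\rm(iii)} $f^\delta$ and $g^\delta$ are bounded.
\end{assumption}

This covers the setting of \cite{HJZ}, where $v^*\in H^3(\Omega)$. In that case, for each small $s>0$, a network $\bar v$ as in (ii) exists with $L=L(d)$, $N_\theta\le C\epsilon^{-d/(1-s)}$ and $B_\theta\le C\epsilon^{-C}$; see \cite[Proposition 4.8]{GR} and \cite[Lemma 3.2]{HJZ}.

\subsection{Conditional stability}

Let $\mathcal H$ be the space of real harmonic functions in $C^\infty(\Ob)$. Put $\|w\|_{k,S}=\max_{|\beta|\le k}\sup_S|\partial^\beta w|$, where all derivatives in $\mathbb R^d$ are included and $\|w\|_{k,\emptyset}=0$. For $0<\lambda<1$ and $y\in\Omega$, define
\[
[w]_{k,\lambda}=\lambda\|w\|_{k,\Ob}+\|w\|_{k,\Sigma},\qquad
\kappa_k(y,\lambda)=\inf\{[w]_{k,\lambda}:\ w\in\mathcal H,\ w(y)=1\}.
\]
Clearly $\kappa_k\ge\lambda$, and $w\equiv1$ gives $\kappa_k\le2$.

\begin{definition}\label{def:alpha}
For $x\in\Omega$, the exponent $\alpha(x)=\alpha_\Gamma(x)$ is the supremum of all $a\ge0$ for which $x$ has a neighborhood $V$ such that, for every $k$,
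\[
\sup_{y\in V,\ 0<\lambda<1}\lambda^{-a}\kappa_k(y,\lambda)<\infty .
\]
\end{definition}

The definition does not involve the sources. The next result is proved in the appendix.

\begin{proposition}\label{prop:alpha}
If $\Sigma=\emptyset$, then $\alpha\equiv1$. If $\Sigma\neq\emptyset$, the following statements hold.
\begin{enumerate}
\item[{\rm(i)}] $0<\alpha(x)\le1$ for all $x\in\Omega$.
\item[{\rm(ii)}] If $d=2$, then $\alpha(x)$ is the harmonic measure $\omega(x)$ of $\Gamma$ in $\Omega$. Moreover, if $a<\omega(x)$, then for all $y$ in a neighborhood of $x$ and all $\lambda\in(0,1)$ there is a holomorphic $W\in C^\infty(\Ob)$ with $W(y)=1$ and $[W]_{k,\lambda}\le C_k\lambda^a$ for every $k$.
\item[{\rm(iii)}] If $\Omega$ is the unit ball in $\mathbb R^d$ and $\Gamma=\{|x|=1,\ x_d>\cos\phi\}$, $0<\phi<\pi$, then
\[
\alpha(x)=\frac1\pi\arg\big[(1+|x|^2)\cos\phi-2x_d+\ii(1-|x|^2)\sin\phi\big].
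\]
\end{enumerate}
\end{proposition}

We now construct test functions that extract the total intensity and the first moments of a group of sources. Let $\mathcal L$ consist of the constant $1$ and the $d$ coordinate functions. In the next lemma, points of the same set may be arbitrarily close.

\begin{lemma}\label{lem:poly}
Let $G,Z\subset\Omega$ have at most $n$ points in total, let $\dist(G,Z)\ge R$ with $R\in(0,1]$, and let $\ell\in\mathcal L$. There is a complex harmonic polynomial $\Psi$, holomorphic if $d=2$, with
\[
\re\Psi=\ell\ \mbox{ on }G,\qquad \Psi=0\ \mbox{ on }Z,\qquad \|\Psi\|_{1,\Ob}\le C(n,d)R^{-n^2}.
\]
\end{lemma}
\begin{proof}
For $x\neq0$, the measure of the set of unit vectors $\mathbf t$ with $|\mathbf t\cdot x|<c|x|$ is independent of $x$ and tends to zero with $c$. Hence, for some $c=c(n,d)>0$, there is a unit vector $\mathbf t$ with $|\mathbf t\cdot(y-z)|\ge cR$ for all $y\in G$, $z\in Z$. Take a unit vector $\mathbf t'\perp\mathbf t$, positively oriented if $d=2$, and put $\zeta(x)=\mathbf t\cdot x+\ii\,\mathbf t'\cdot x$. The polynomial
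\[
p(\zeta)=1-\prod_{y\in G}\Big(1-\prod_{z\in Z}\frac{\zeta-\zeta(z)}{\zeta(y)-\zeta(z)}\Big)
\]
equals $1$ on $G$ and $0$ on $Z$, and its coefficients are bounded by $CR^{-n^2}$. Write $\ell=\re(b\zeta)+\ell_0$, where $b\in\mathbb C$ and $\ell_0$ is real and affine with $\nabla\ell_0\perp\mathbf t,\mathbf t'$. Since $\nabla\zeta\cdot\nabla\zeta=\nabla\zeta\cdot\nabla\ell_0=0$, the function $\Psi=(b\zeta+\ell_0)p(\zeta)$ is harmonic. It has the stated properties.
\end{proof}

These polynomials are not small on $\Sigma$. The next lemma achieves a similar interpolation with a differential operator. Being local, the operator preserves smallness on $\Sigma$.

\begin{lemma}\label{lem:sym}
Let $d\ge3$, $m\ge2$ and $n\ge1$. There are $N$ and $C$, depending only on $\Omega,m,n$, with the following property. Let $y\in\Omega$, let $Z\subset\Omega$ have at most $n$ points, let $\dist(y,Z)\ge R$ with $R\in(0,1]$, and let $\ell\in\mathcal L$. Then there is a linear differential operator $D:\mathcal H\to\mathcal H$ such that, for all $w\in\mathcal H$ and $\lambda\in(0,1)$,
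\[
Dw=0\ \mbox{ on }Z,\qquad Dw=w(y)\ell+O(|x-y|^m),\qquad [Dw]_{m,\lambda}\le CR^{-N}[w]_{m+N,\lambda}.
\]
\end{lemma}
\begin{proof}
Translate so that $y=0$. For $b\in\mathbb R^d$ let
\[
E=x\cdot\nabla,\qquad S_b=|x|^2\,b\cdot\nabla-2(b\cdot x)E-(d-2)\,b\cdot x .
\]
If $w$ is harmonic, then so is $Ew$. So is $S_bw$, because with $w_b=b\cdot\nabla w$,
\[
\Delta S_bw=(2dw_b+4Ew_b)-4(Ew_b+w_b)-2(d-2)w_b=0 .
\]
The operator $E$ multiplies a homogeneous polynomial by its degree. Therefore
\begin{equation}\label{eq:P}
P=\prod_{k=1}^{m-1}\Big(1-\frac Ek\Big)\qquad\mbox{satisfies}\qquad Pw=w(0)+O(|x|^m).
\end{equation}
Also $S_b1=-(d-2)b\cdot x$, and $S_b$ does not lower the order of vanishing at $0$. Thus $P_\ell=(\ell(0)-(d-2)^{-1}S_{\nabla\ell})P$ satisfies $P_\ell w=w(0)\ell+O(|x|^m)$.

For $z\in Z$, put $t_k=k+\frac{d-2}2$ and $T_z=E+S_{z/|z|^2}+t_0$. Then $T_z=Y\cdot\nabla+q$, where
\[
Y(x)=x+\frac{|x|^2z-2(z\cdot x)x}{|z|^2},\qquad q(x)=t_0\Big(1-\frac{2z\cdot x}{|z|^2}\Big).
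\]
The field $Y$ vanishes at $0$ and at $z$, with Jacobian matrices $I$ and $-I$, respectively. Moreover $q(0)=t_0$ and $q(z)=-t_0$. Looking at the leading Taylor term, we obtain for smooth $w$
\begin{align*}
w=O(|x|^k)&\ \Longrightarrow\ (T_z-t_k)w=O(|x|^{k+1}),\\
w=O(|x-z|^k)&\ \Longrightarrow\ (T_z+t_k)w=O(|x-z|^{k+1}).
\end{align*}
Since $d\ge3$, the numbers $\pm t_k$ are all distinct. For $l\geq1$, let $p_l$ be the polynomial of degree less than $2l$ with $p_l(t_k)=1$ and $p_l(-t_k)=0$ for $0\le k<l$. Then $\prod_{k<l}(t-t_k)$ divides $p_l-1$, and $\prod_{k<l}(t+t_k)$ divides $p_l$. Hence, for every smooth $w$,
\begin{equation}\label{eq:jets}
p_l(T_z)w=w+O(|x|^l)\ \mbox{ near }0,\qquad p_l(T_z)w=O(|x-z|^l)\ \mbox{ near }z.
\end{equation}

Write $Z=\{z_1,\dots,z_{n'}\}$, put $l_i=3^{i-1}m$, and set
\[
D=p_{l_1}(T_{z_1})\cdots p_{l_{n'}}(T_{z_{n'}})P_\ell .
\]
The first relation in \eqref{eq:jets} gives the expansion at $0$. The $i$th factor produces a zero of order $l_i$ at $z_i$. The factors to its left have total order at most $2\sum_{i'<i}l_{i'}=l_i-m<l_i$, so $Dw(z_i)=0$. Finally, $D$ has bounded order, and its coefficients are polynomials of bounded degree and of size at most $CR^{-N}$. The product rule gives the last estimate.
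\end{proof}

\begin{lemma}\label{lem:test}
Let $\Sigma\ne\emptyset$, $x_0\in\Omega$ and $0<a<\alpha(x_0)$. There is a ball $V\subset\Omega$ centered at $x_0$ such that, for all $m\ge2$ and $n\ge1$, the following holds with some $N=N(m,n)\ge1$ and $C$. For $G,Z,R,\ell$ as in Lemma \ref{lem:poly} with $\emptyset\ne G\subset V$, and for $\lambda\in(0,1)$, there is $w\in\mathcal H$ with
\[
w=0\ \mbox{ on }Z,\qquad [w]_{1,\lambda}\le CR^{-N}\lambda^a,\qquad \max_G|w-\ell|\le CR^{-N}\lambda^{a-1}(\operatorname{diam}G)^m .
\]
\end{lemma}
\begin{proof}
For $d\ge3$, take $V$ from Definition \ref{def:alpha} and pick $y\in G$. Let $D$ and $N$ be given by Lemma \ref{lem:sym}. Choose $w_0\in\mathcal H$ with $w_0(y)=1$ and $[w_0]_{m+N,\lambda}\le C\lambda^a$, and put $w=Dw_0$. Then $[w]_{m,\lambda}\le CR^{-N}\lambda^a$. In particular $\|w\|_{m,\Ob}\le CR^{-N}\lambda^{a-1}$, and Taylor's formula in $V$ gives the last bound.

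For $d=2$, take $V$ from Proposition \ref{prop:alpha}(ii), pick $y\in G$, and let $W$ be the function given there. Let $P$ be the operator \eqref{eq:P} centered at $y$. Then $PW$ is holomorphic, $[PW]_{m,\lambda}\le C\lambda^a$, and $|PW-1|\le C\lambda^{a-1}|x-y|^m$ in $V$. Take $w=\re(\Psi\,PW)$, with $\Psi$ from Lemma \ref{lem:poly}.
\end{proof}

We can now state the stability estimate. The trial sources may collide, cancel each other, or have zero intensity.

\begin{theorem}\label{thm:stab}
Let $A>0$ and $0<a_j<\alpha(x_j^*)$; if $\Sigma=\emptyset$, take instead $a_j=1$. There are $C,\lambda_0>0$ with the following property. Let $0<\lambda\le\lambda_0$ and $(\mathbf c,X)\in[-B_{\mathbf c},B_{\mathbf c}]^{\widehat M}\times\Omega_\gamma^{\widehat M}$, and suppose that $\mu=\sum_ic_i\delta_{x_i}-\sum_jc_j^*\delta_{x_j^*}$ satisfies
\begin{equation}\label{eq:mom}
\Big|\int w\dd\mu\Big|\le A[w]_{1,\lambda}\qquad\mbox{for all }w\in\mathcal H.
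\end{equation}
Then merging by the rule \eqref{eq:r}, with $\lambda$ in place of $\eta$, leaves exactly $M$ sources. After relabeling,
\[
|\widetilde x_j-x_j^*|+|\widetilde c_j-c_j^*|\le C\lambda^{a_j},\qquad j=1,\dots,M.
\]
\end{theorem}
\begin{proof}
Let $S$ be the set of all true and trial locations. It has at most $n=M+\widehat M$ points, and $|\mu|(S)\le nB_{\mathbf c}$. Call $G\subset S$ \emph{isolated} if $\dist(G,S\setminus G)\ge r/3$.

\emph{Step 1: moments of isolated sets.} If $\Sigma=\emptyset$, then $r$ is fixed. Lemma \ref{lem:poly} and \eqref{eq:mom} give, for every isolated $G$,
\begin{equation}\label{eq:full}
\Big|\int_G\ell\dd\mu\Big|\le C\lambda,\qquad \ell\in\mathcal L.
\end{equation}
Let $\Sigma\ne\emptyset$, $x_0\in\Omega$ and $0<a<\alpha(x_0)$. We claim that there is a ball $V$ centered at $x_0$ such that, for small $\lambda$ and every isolated $G\subset V$,
\begin{equation}\label{eq:part}
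\Big|\int_G\ell\dd\mu\Big|\le C\lambda^a,\qquad \ell\in\mathcal L.
\end{equation}
Fix $a'\in(a,\alpha(x_0))$, and take $V$ and $N(\cdot,\cdot)$ from Lemma \ref{lem:test} with exponent $a'$. Starting from $s_0=1$, define
\[
m_i=\lceil2/s_i\rceil,\qquad N_i=N(m_i,n),\qquad s_{i+1}=\min\Big\{\frac{s_i}2,\frac{a'-a}{N_i}\Big\},\qquad 0\le i\le n^2 .
\]
These numbers do not depend on $\lambda$ or $S$. The $n^2+1$ intervals $(\lambda^{s_i},\lambda^{s_{i+1}}]$ are disjoint, so one of them contains no distance between two points of $S$. Fix such an $i$.

For small $\lambda$ we have $2\lambda^{s_i}\le\lambda^{s_{i+1}}<r/3$. Hence $|y-z|\le\lambda^{s_i}$ is an equivalence relation on $S$. Its classes have diameter at most $\lambda^{s_i}$ and are more than $R=\lambda^{s_{i+1}}$ apart, and $G$ is a union of classes. For a class $G'\subset G$, apply Lemma \ref{lem:test} with $m=m_i$ and $Z=S\setminus G'$. By \eqref{eq:mom},
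\[
\Big|\int_{G'}\ell\dd\mu\Big|\le\Big|\int w\dd\mu\Big|+nB_{\mathbf c}\max_{G'}|w-\ell|
\le C\lambda^{-s_{i+1}N_i}\big(\lambda^{a'}+\lambda^{a'-1+s_im_i}\big)\le C\lambda^a .
\]
Summing over the classes proves \eqref{eq:part}.

\emph{Step 2: the number of sources.} We may assume $r\le r_*$. Different clusters are more than $r$ apart, so each $x_j^*$ is within distance $r/3$ of at most one cluster. Attach it to that cluster if there is one, and leave it as a singleton otherwise. This partitions $S$ into groups of diameter at most $\widehat Mr<\rho$. Each group contains at most one true location and is isolated.

For small $\lambda$, every group satisfies $|\mu(G)|<r$. If $\Sigma=\emptyset$, this follows from \eqref{eq:full}. Otherwise, cover the compact set $\Omega_\gamma$ by finitely many of the balls $V$ from Step 1, taking $a=\alpha(x_0)/2>0$ for each. Since $r\to0$, each group lies in one of these balls when $\lambda$ is small. Thus $|\mu(G)|\le C\lambda^{a_0}<1/|\log\lambda|$ for some fixed $a_0>0$.

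A group without a true location is a cluster of total intensity $\mu(G)$, so it is discarded. In the group $G_j$ containing $x_j^*$, the trial intensities add up to $\widetilde c_j=c_j^*+\mu(G_j)$, and $|\widetilde c_j|>b_{\mathbf c}/2\ge r$. So $G_j$ contains a cluster, and this cluster is kept.

\emph{Step 3: the errors.} We have
\[
\widetilde c_j-c_j^*=\mu(G_j),\qquad \widetilde c_j(\widetilde x_j-x_j^*)=\int_{G_j}(x-x_j^*)\dd\mu .
\]
The assertion follows from \eqref{eq:full}, or from \eqref{eq:part} with $x_0=x_j^*$ and $a=a_j$.
\end{proof}

\subsection{Generalization error analysis}

Let $K\ge1$ be a uniform bound for $|e_i(\xi)|$ over $\xi\in\mathbb A$ and $i=1,2,3$. It exists by Assumption \ref{ass}(iii). For $q\in\{1,2\}$ and $\tau\in(0,1)$, consider the condition
\begin{equation}\label{eq:N}
\min\{N_r,N_b\}\ge\Big(\frac K\eta\Big)^q\Big(N_\theta\log\frac{N_\theta B_\theta}\eta+\log\frac1\tau\Big).
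\end{equation}
We compare true and sample means up to a constant factor, a standard device in learning theory \cite{AB}. The case $q=1$ is useful because \eqref{eq:mom} needs only the $L^1$ norms of the residuals.

\begin{theorem}\label{thm:gen}
Under \eqref{eq:N}, with probability at least $1-\tau$, every $\widehat\xi$ satisfying \eqref{eq:min} obeys
\[
\sum_{i=1}^3\|e_i(\widehat\xi)\|_{L^q(D_i)}\le C\tau^{(q-2)/2}\eta .
\]
\end{theorem}
\begin{proof}
Let $\mathbb A_0$ be the finite set from Lemma \ref{lem:net}, and put $t=\log(6|\mathbb A_0|/\tau)$. By \eqref{eq:N}, $K^qt/\min\{N_r,N_b\}\le C\eta^q$. Lemma \ref{lem:dev} and a union bound show that, with probability at least $1-\tau/2$,
\[
\mathbb E_i|e_i(\xi)|^q\le2\widehat{\mathbb E}_i|e_i(\xi)|^q+C\eta^q,\qquad \xi\in\mathbb A_0,\quad i=1,2,3.
\]
By Lemma \ref{lem:net}, the triangle inequality and $q\le2$, this implies
\begin{equation}\label{eq:unif}
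\|e_i(\xi)\|_{L^q(D_i)}\le C\big(\widehat L^\delta(\xi)^{1/2}+\eta\big)\qquad\mbox{for all }\xi\in\mathbb A.
\end{equation}
Next, $\mathbb E_ie_i(\bar\xi)^2\le C\eta^2$. In $\Omega$ and on $\Gamma$ this follows from Assumption \ref{ass}(ii) and the trace theorem. On $\Sigma$ it follows from $\varpi=\eta$. Hence $\widehat L^\delta(\bar\xi)\le C\tau^{q-2}\eta^2$ with probability at least $1-\tau/2$, by Markov's inequality if $q=1$ and by Lemma \ref{lem:dev} if $q=2$. Now insert $\widehat L^\delta(\widehat\xi)\le\widehat L^\delta(\bar\xi)+\eta^2$ into \eqref{eq:unif}.
\end{proof}

The main result follows.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} and condition \eqref{eq:N} hold, with $q=1$ or $q=2$. Fix $1\le p<\frac d{d-1}$ and $0<a_j<\alpha(x_j^*)$. There are $C,\eta_0>0$, independent of $\tau$ if $q=2$, such that for $\epsilon+\delta\le\eta_0$ the following holds with probability at least $1-\tau$. For every $\widehat\xi$ satisfying \eqref{eq:min}, merging by the rule \eqref{eq:r} leaves exactly $M$ sources $(\widetilde{\mathbf c},\widetilde X)$. After relabeling, they satisfy these bounds.
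\begin{enumerate}
\item[{\rm(i)}] For full data, with $\widetilde u=\widehat v+F(\widetilde{\mathbf c},\widetilde X)$,
\[
\max_j|\widetilde x_j-x_j^*|+\max_j|\widetilde c_j-c_j^*|+\|\widetilde u-u^*\|_{L^p(\Omega)}\le C(\epsilon+\delta).
\]
If $q=2$, then also $\|\widehat v-v^*\|_{L^2(\Omega)}\le C(\epsilon+\delta)$.
\item[{\rm(ii)}] For partial data,
\[
|\widetilde x_j-x_j^*|+|\widetilde c_j-c_j^*|\le C(\epsilon+\delta)^{a_j},\qquad j=1,\dots,M.
\]
\end{enumerate}
If $\widehat M=M$, these bounds hold for $(\widehat{\mathbf c},\widehat X)$ itself.
\end{theorem}
\begin{proof}
We work on the event of Theorem \ref{thm:gen} and write $e_i=e_i(\widehat\xi)$. Let $U=\widehat v+F(\widehat{\mathbf c},\widehat X)-u^*$, and let $\mu$ be the difference between the computed and the true source. Then $-\Delta U=\mu-e_1$. On $\Gamma$ we have $U=e_2+f^\delta-f$, and on $\Sigma$ we have $U=e_2/\eta-f$. The same relations hold for $\partial_\nu U$, with $e_3$ and $g$. Therefore
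\[
\|U\|_{L^q(\Gamma)}+\|\partial_\nu U\|_{L^q(\Gamma)}\le C\eta,\qquad
\|U\|_{L^q(\Sigma)}+\|\partial_\nu U\|_{L^q(\Sigma)}\le C .
\]
For $w\in\mathcal H$, Green's identity now yields
\[
\Big|\int w\dd\mu\Big|=\Big|\int_\Omega e_1w+\int_{\partial\Omega}(U\partial_\nu w-w\partial_\nu U)\Big|\le C[w]_{1,\eta}.
\]
Theorem \ref{thm:stab} with $\lambda=\eta$ gives all assertions about the sources.

Let $\Sigma=\emptyset$. Since $U=\widehat v-v^*+\Phi*\mu$, Green's representation of $U$ reduces to
\[
(\widehat v-v^*)(x)=-\int_\Omega\Phi_xe_1+\int_{\partial\Omega}(\Phi_x\partial_\nu U-U\partial_\nu\Phi_x).
\]
All three kernels are bounded by $C|x-y|^{1-d}$, which is bounded in $L^p(\Omega)$ uniformly in $y$. Minkowski's inequality gives $\|\widehat v-v^*\|_{L^p(\Omega)}\le C\eta$. The same integrability gives $\|\Phi_y-\Phi_{y'}\|_{L^p(\Omega)}\le C|y-y'|$, and the bound on $\widetilde u-u^*$ follows. Finally, for $h\in L^2(D_i)$,
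\[
\Big(\int_{D_i}|x-y|^{1-d}|h(y)|\dd y\Big)^2\le\int_{D_i}|x-y|^{\frac32-d}\dd y\int_{D_i}|x-y|^{\frac12-d}h(y)^2\dd y .
\]
The first factor is bounded, and the integral of the second over $x\in\Omega$ is at most $C\|h\|_{L^2(D_i)}^2$. This proves the $L^2$ bound when $q=2$.
\end{proof}

The sample size displayed in \cite[Theorem 3.7]{HJZ} is essentially $\epsilon^{-4}$. It omits the network-dependent factors of \cite[Theorem 3.6]{HJZ}, which grow as $\epsilon\to0$. With these factors restored, that argument needs $(K/\epsilon)^4N_\theta$ points up to logarithms. This is the quantity to compare with \eqref{eq:N}.

\section{Optimality and discussions}\label{sec:opt}

The constants in Theorem \ref{thm:main} depend on $u^*$ only through lower bounds for $\rho$ and $b_{\mathbf c}$, upper bounds for the $L^2(\partial\Omega)$ norms of $f$ and $g$, and the balls $V$ in \eqref{eq:part}. With $\epsilon=\delta$, the rates are therefore uniform under small changes of the sources, for $v^*$ in a bounded subset of $H^3(\Omega)$. We call an exponent \emph{optimal} if no reconstruction method satisfies such a uniform bound with a larger exponent.

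For full data the exponent $1$ is optimal, since changing a location or an intensity by a small multiple of $\delta$ changes the data by less than $\delta$. For partial data we have the following lower bound.

\begin{theorem}\label{thm:lower}
Let $\Sigma\neq\emptyset$, let $\Gamma'\subset\Gamma$ be compact, and let $a>\alpha_\Gamma(x_j^*)$ and $l\ge1$. Let $V\Subset\Omega$ be a neighborhood of $x_j^*$, and let $\mathbf t$ be a unit vector. Along a sequence $\delta\to0$, there are points $y\in V$ and functions $v_1,v_2\in\mathcal H$ such that $\|v_i\|_{l,\Ob}\to0$ and
\[
\|\delta^a\Phi_y+v_1\|_{1,\Gamma'}+\|c_j^*(\Phi_{y+\delta^a\mathbf t}-\Phi_y)+v_2\|_{1,\Gamma'}=o(\delta).
\]
Consequently, along this sequence, any method that uses Cauchy data on $\Gamma'$ with noise level $\delta$ has worst case error at least $\delta^a/2$, both for the intensity and for the location of a source in $V$.
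\end{theorem}
\begin{proof}
Write $a=a'+2s$ with $a'>\alpha_\Gamma(x_j^*)$ and $s>0$. By Definition \ref{def:alpha} and $\kappa_k\le2$, there are $k$ and a sequence of pairs $(y,\lambda)$ with $y\in V$, $\lambda\to0$ and $\kappa_k(y,\lambda)\ge\lambda^{a'}$. Let $W=\lambda^{a'}\Phi_y-b$ be given by Lemma \ref{lem:dual}. Fix an integer $J>1/a$ and put $l'=l+J$. Then fix an integer $m\ge(d+k+l')/s$ and put $h=\lambda^{1/m}$. For small $h$ we have $\dist(z+h\nu(z),\Omega)=h$ for all $z\in\partial\Omega$.

In a fixed neighborhood of $\Gamma'$, every derivative of $W$ is bounded uniformly along the sequence. For $x\in\Gamma'$, expand the derivatives of $W$ about $x+h\nu(x)$ to degree $m-1$, and use \eqref{eq:ext}. This gives
\[
\|W\|_{l',\Gamma'}\le C\lambda h^{-d-k-l'}+Ch^m\le C\lambda^{1-s}.
\]
Next we move the singularities of $b$ off the boundary. In \eqref{eq:b}, replace $z\mapsto\partial_z^\beta\Phi(x-z)$ by its Taylor polynomial of degree $m-1$ about $z+h\nu(z)$, evaluated at $z$. The resulting function $\widetilde b$ is harmonic near $\Ob$, and
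\[
\|\widetilde b\|_{l',\Ob}\le Ch^{-d-k-l'}\le C\lambda^{-s},\qquad \|b-\widetilde b\|_{l',\Gamma'}\le Ch^m=C\lambda .
\]
Put $\delta=\lambda$, $t=\lambda^a$ and $v_1=-\lambda^{2s}\widetilde b$. Then
\[
\|v_1\|_{l',\Ob}\le C\lambda^s,\qquad \|t\Phi_y+v_1\|_{l',\Gamma'}\le C\lambda^{1+s}.
\]
Let $D=c_j^*\sum_{i=1}^J\frac{t^{i-1}}{i!}(-\mathbf t\cdot\nabla)^i$ and $v_2=Dv_1$. In $C^1$ near $\partial\Omega$,
\[
D(t\Phi_y)=c_j^*(\Phi_{y+t\mathbf t}-\Phi_y)+O(t^{J+1}),
\]
and $t^{J+1}=o(\lambda)$. This proves the estimates.

Finally, move the $j$th source of $u^*$ to $y$. Adding either of the two functions in the statement changes its intensity, or its location, by $\delta^a$. The data on $\Gamma'$ change by less than the noise level, so no method can distinguish the two solutions.
\end{proof}

\begin{corollary}\label{cor:opt}
The exponent $\alpha_\Gamma(x_j^*)$ is optimal for data on $\Gamma$ if $d=2$, and also if $\Omega$ is the unit ball and $\Gamma$ is a cap. In general, let $\Gamma_s$ be a one-parameter family with $\overline\Gamma_s\subset\Gamma_{s'}$ for $s<s'$. Then $\alpha_{\Gamma_s}(x_j^*)$ is optimal for all but countably many $s$.
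\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:lower} to an open set $\widetilde\Gamma\supset\overline\Gamma$, with $\Gamma'=\overline\Gamma$. In the first two cases, Proposition \ref{prop:alpha} shows that $\alpha_{\widetilde\Gamma}(x_j^*)\to\alpha_\Gamma(x_j^*)$ as $\widetilde\Gamma$ shrinks to $\overline\Gamma$. In the last case, $s\mapsto\alpha_{\Gamma_s}(x_j^*)$ is nondecreasing, and hence continuous outside a countable set.
\end{proof}

\begin{example}
Let $\Omega$ be the unit ball, observed on the upper hemisphere. For a source at $(0,\dots,0,s)$, $|s|<1$, the optimal exponent is $\frac12+\frac2\pi\arctan s$, in every dimension and for any number of other sources.
\end{example}

\section{Conclusions}\label{sec:concl}

SENN recovers point sources at a rate that does not deteriorate with their number. The rate is linear for full data, and is governed by the geometric exponent $\alpha$ for partial data. The constants still depend on $\widehat M$ and on the separation of the true sources.

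Several questions remain. For partial data, we have not treated the endpoint $a=\alpha(x_j^*)$ or the error of the regular part. For general domains with $d\ge3$, we have not excluded the exceptional sets in Corollary \ref{cor:opt}. As in \cite{HJZ}, the analysis concerns global (here, nearly global) minimizers, and does not address the convergence of training.

\appendix
\section{Technical estimates}

We begin with a dual description of $\kappa_k$. A related duality underlies quantitative Runge approximation \cite{RS}.

\begin{lemma}\label{lem:dual}
Let $0\le t\le\kappa_k(y,\lambda)$. There are signed measures $B_\beta$ on $\Sigma$, $|\beta|\le k$, with total variations adding up to at most $1$, such that
\begin{equation}\label{eq:b}
W=t\Phi_y-b,\qquad b(x)=\sum_\beta\int_\Sigma\partial_z^\beta\Phi(x-z)\dd B_\beta(z),
\end{equation}
satisfies, for every multi-index $\beta'$,
\begin{equation}\label{eq:ext}
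|\partial^{\beta'}W(x)|\le C(d,k,\beta')\,\lambda\dist(x,\Omega)^{-d-k-|\beta'|}\qquad\mbox{if }0<\dist(x,\Omega)\le1 .
\end{equation}
\end{lemma}
\begin{proof}
We have $t|w(y)|\le[w]_{k,\lambda}$ on $\mathcal H$. Identify $w$ with the collection of its derivatives of order at most $k$ on $\Ob$ and on $\Sigma$. The Hahn--Banach and Riesz theorems give measures $A_\beta$ on $\Ob$ and $B_\beta$ on $\Sigma$, with $\sum_\beta\|A_\beta\|\le\lambda$ and $\sum_\beta\|B_\beta\|\le1$, such that
\[
tw(y)=\sum_\beta\int\partial^\beta w\dd A_\beta+\sum_\beta\int\partial^\beta w\dd B_\beta,\qquad w\in\mathcal H.
\]
For $x\notin\Ob$ take $w=\Phi_x$. Then $W(x)=\sum_\beta\int\partial_z^\beta\Phi(x-z)\dd A_\beta(z)$, which implies \eqref{eq:ext}.
\end{proof}

We also use interior propagation of smallness \cite[Section 5]{ARRV}. If $O$ is bounded, open and connected, $B\Subset O$ is a ball, and $S\subset O$ is compact, then there are $C$ and $a\in(0,1)$ such that every $W$ harmonic in $O$ satisfies
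\begin{equation}\label{eq:three}
\|W\|_{1,S}\le C\|W\|_{0,B}^a\|W\|_{0,O}^{1-a}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:alpha}]
Since $\kappa_k\ge\lambda$, we have $\alpha\le1$. If $\Sigma=\emptyset$, then $w\equiv1$ gives $\kappa_k=\lambda$. Now let $\Sigma\ne\emptyset$ and fix $x_0\in\Omega$.

(i) Take $s>0$ with $\overline B(x_0,2s)\subset\Omega$, and let $S=\partial B(x_0,2s)$. Since $\Gamma\ne\emptyset$, there is a connected open set $O\Subset\mathbb R^d\setminus(\Sigma\cup\overline B(x_0,s))$ containing $S$ and a closed ball $\overline B$ just outside $\Ob$. For $y\in B(x_0,s)$, apply Lemma \ref{lem:dual} with $t=\kappa_k(y,\lambda)\le2$. Then $W$ is harmonic in $O$, with $\|W\|_{0,O}\le C_k$ and $\|W\|_{0,B}\le C_k\lambda$. The flux of $-\nabla W$ through $S$ equals $t$. So \eqref{eq:three} gives $t\le C_k\lambda^a$, with $a>0$ independent of $k$.

(ii) Let $a<a'<\omega(x_0)$. Choose $\varphi\in\mathcal H$ with $0\le\varphi\le1$, $\varphi=0$ on $\Sigma$, and $\varphi(x_0)>a'$. Since $\Omega$ is simply connected, $\varphi=\re h$ for a holomorphic $h\in C^\infty(\Ob)$. For $y$ near $x_0$, the function $W=\lambda^{h(y)-h}$ satisfies $W(y)=1$ and
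\[
[W]_{k,\lambda}\le C_k(1+|\log\lambda|)^k\lambda^{a'}\le C_k\lambda^a .
\]
Taking real parts shows that $\alpha\ge\omega$.

For the converse we integrate along a path, as in \cite{CCLY}. Suppose that $\omega(x_0)<a'<a<\alpha(x_0)$. Take $w\in\mathcal H$ with $w(x_0)=1$ and $[w]_{1,\lambda}\le C\lambda^a$. Since $\log|\nabla w|$ is subharmonic, $|\nabla w|\le C\lambda^{a-\omega}$ in $\Omega$. Let $O$ be the component of $\{\omega<a'\}$ containing $x_0$. Its closure meets the relative interior of $\Sigma$. Otherwise $\omega$ would have boundary values at least $a'$ at all but finitely many points of $\partial O$, contradicting the minimum principle for bounded harmonic functions. Hence a rectifiable path in $O$ joins $x_0$ to $\Sigma$. Integrating $\nabla w$ along it gives $1\le C\lambda^{a-a'}$, which is false for small $\lambda$.

(iii) Let $Q_\phi(x)$ be the expression in brackets in the statement, and let $\vartheta=\vartheta_\phi=\arg Q_\phi\in(0,\pi)$. Fix $p$ with $|p|=1$ and $p_d=\cos\phi$, and put $y=(x-p)/|x-p|^2$. Since $Q_\phi(p)=0$,
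\[
\zeta:=\frac{Q_\phi(x)}{|x-p|^2}={\rm e}^{-\ii\phi}+2\big({\rm e}^{-\ii\phi}p-(0,\dots,0,1)\big)\cdot y .
\]
The real and imaginary parts of the coefficient of $y$ are orthogonal, and both have length $2\sin\phi$. After a similarity in $y$ we thus have $\zeta=y_1+\ii y_2$. The ball becomes the half space $\{y_2>0\}$, and $\vartheta$ becomes the polar angle in the $(y_1,y_2)$-plane.

\emph{Lower bound.} By the Kelvin transform, $W_\phi=|x-p|^{2-d}\lambda^{(\ii/\pi)\log\zeta}$ is harmonic in $\Omega$. Its modulus is $|x-p|^{2-d}\lambda^{-\vartheta_\phi/\pi}$. Let $s>0$. If $\phi'<\phi$, then $Q_{\phi'}>0$ on $\Sigma$. So we can choose $\phi'<\phi$ near $\phi$, and then $t<1$ near $1$, such that $\vartheta_{\phi'}(tx)\le s$ on $\Sigma$ and $\vartheta_{\phi'}(tx)\ge\vartheta(x_0)-s$ near $x_0$. For $z$ near $x_0$, the function $w(x)=\re\big(W_{\phi'}(tx)/W_{\phi'}(tz)\big)$ belongs to $\mathcal H$ and satisfies
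\[
w(z)=1,\qquad [w]_{k,\lambda}\le C_k(1+|\log\lambda|)^k\lambda^{(\vartheta(x_0)-2s)/\pi}.
\]
Thus $\alpha(x_0)\ge\vartheta(x_0)/\pi$.

\emph{Upper bound.} The angle $\vartheta$ is one of the limiting Carleman weights of \cite{DKSU}; we prove the estimate that we need. Write $\varrho=|\zeta|$. Then $\varrho^2\Delta_y=\partial_\vartheta^2+A$, where $A=(\varrho\partial_\varrho)^2+\varrho^2\sum_{i\ge3}\partial_{y_i}^2$ is symmetric in $L^2(\varrho^{-2}{\rm d}y)$ and commutes with $\partial_\vartheta$. For real $\psi\in C_c^\infty(\{y_2>0\})$ and $t=\pi^{-1}\log\lambda$,
\[
{\rm e}^{t\vartheta}\varrho^2\Delta_y({\rm e}^{-t\vartheta}\psi)=(\partial_\vartheta^2+t^2+A)\psi-2t\partial_\vartheta\psi .
\]
The two terms on the right are orthogonal. By Poincar\'e's inequality on $(0,\pi)$, the norm of the left side is at least $2|t|\|\psi\|$. Returning to the ball by the Kelvin transform introduces only powers of $|x-p|$ and $|Q_\phi(x)|$. Both lie between $h/C$ and $C$ when $|x|\le1-h$. Hence, for small $\lambda$ and some $N=N(d)$,
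\begin{equation}\label{eq:carl}
\|\lambda^{\vartheta/\pi}\psi\|_{L^2(\Omega)}\le Ch^{-N}\|\lambda^{\vartheta/\pi}\Delta\psi\|_{L^2(\Omega)},\qquad \psi\in C_c^\infty(\{|x|<1-h\}).
\end{equation}

Let $0<a<\alpha(x_0)$, $s>0$, $h=\lambda^s$ and $k\ge1+2/s$. Take $w\in\mathcal H$ with $w(x_0)=1$ and $[w]_{k,\lambda}\le C\lambda^a$. We claim that
\[
\lambda^{\vartheta/\pi}(|w|+|\nabla w|)\le C\lambda^a\qquad\mbox{for }1-2h\le|x|<1 .
\]
If $\dist(x,\Sigma)\le\sqrt h$, Taylor's formula at a nearest point of $\Sigma$ gives $|w|+|\nabla w|\le C(\lambda^a+h^{(k-1)/2}\lambda^{a-1})\le C\lambda^a$. Otherwise $\re Q_\phi\le-\sqrt h/C$ and $\operatorname{Im}Q_\phi\le4h$. Then $\vartheta\ge\pi-C\sqrt h$, so $\lambda^{\vartheta/\pi}\le C\lambda$, and the claim follows from $\|w\|_{1,\Ob}\le C\lambda^{a-1}$.

Apply \eqref{eq:carl} to $\psi=\chi w$, where $\chi\in C_c^\infty(\{|x|<1-h\})$ equals $1$ for $|x|\le1-2h$ and $\|\chi\|_{2,\Ob}\le Ch^{-2}$. Then use the mean value property on a small ball about $x_0$ on which $\vartheta\le\vartheta(x_0)+s$. We obtain
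\[
\lambda^{(\vartheta(x_0)+s)/\pi}\le C\lambda^{a-(N+2)s}.
\]
Letting $\lambda\to0$ and then $s\to0$ gives $a\le\vartheta(x_0)/\pi$.
\end{proof}

The last two lemmas are standard. They are used in Theorem \ref{thm:gen}.

\begin{lemma}\label{lem:net}
There is a set $\mathbb A_0\subset\mathbb A$ with $\log|\mathbb A_0|\le CN_\theta\log(N_\theta B_\theta/\eta)$ such that each $\xi\in\mathbb A$ has some $\xi_0\in\mathbb A_0$ with $\max_i\sup_{D_i}|e_i(\xi)-e_i(\xi_0)|\le\eta$.
\end{lemma}
\begin{proof}
After deleting unused neurons and padding with zeros, all hidden layers have width $N_\theta$. There are then at most $(CN_\theta^2)^{N_\theta}$ ways to choose $N_\theta$ positions containing the nonzero parameters. Since $\tanh$ and its derivatives are bounded, the chain rule shows that the map from the parameters to $v\in C^2(\Ob)$ has Lipschitz constant at most $(N_\theta B_\theta)^C$. The Cauchy data of $F(\mathbf c,X)$ are Lipschitz in $(\mathbf c,X)$ in the maximum norm, since $x_i\in\Omega_\gamma$. For each choice of positions, divide the range of the $N_\theta+(d+1)\widehat M$ free variables into cubes of side $\eta(N_\theta B_\theta)^{-C}$. Select one element of $\mathbb A$ from every cube that contains one.
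\end{proof}

\begin{lemma}\label{lem:dev}
Let $\widehat{\mathbb E}h$ be the mean of $N$ independent copies of a random variable $h$ with values in $[0,H]$, and let $t>0$. Each of the inequalities
\[
\mathbb Eh\le2\widehat{\mathbb E}h+2Ht/N,\qquad \widehat{\mathbb E}h\le2\mathbb Eh+Ht/N
\]
holds with probability at least $1-{\rm e}^{-t}$.
\end{lemma}
\begin{proof}
For $0\le s\le1$ we have ${\rm e}^{-s}\le1-s/2$ and ${\rm e}^s\le1+2s$. Hence $\exp\big(\frac NH(\frac12\mathbb Eh-\widehat{\mathbb E}h)\big)$ and $\exp\big(\frac NH(\widehat{\mathbb E}h-2\mathbb Eh)\big)$ both have expectation at most $1$. Apply Markov's inequality.
\end{proof}

\end{document}
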